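\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\bA{\mathbb A}
\def\cA{\mathcal A}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cH{\mathcal H}
\def\cL{\mathcal L}\def\cT{\mathcal T}\def\cU{\mathcal U}
\def\al{\alpha}\def\la{\lambda}\def\si{\sigma}\def\om{\omega}\def\ep{\varepsilon}
\def\bu{\mathbf u}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Conditional mean-field control with random coefficients:\\ the large-population limit can be logarithmically slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the value $V$ of a control problem involving the conditional mean of the state, given a common noise, with the value $V_N$ of the centrally controlled $N$-agent problem. The coefficients are random, bounded and Lipschitz, the control set is compact, and the volatilities do not depend on the state, its mean or the control. Convexity is not assumed. We prove that $|V-V_N|$ is bounded by a negative power of $N$ if there is no common noise, or if the coefficients are adapted to the common noise. When the coefficients depend on both noises, this is false. We construct a double integrator with random gains, whose agents interact only through a terminal variance, for which $V-V_N\ge c(\log N)^{-4}(\log\log N)^{-2}$. A variant that is smooth in the state and the mean also has no algebraic rate. Conversely, $|V-V_N|=O((\log\log N/\log N)^{1/2})$ throughout the class. The worst-case rate is therefore logarithmic, although its exponent is not determined.
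\end{abstract}

\noindent{\bf Keywords}: Conditional mean-field control, random coefficient, common noise, convergence rate, extended Lagrange multiplier.

\noindent{\bf AMS Subject Classification}: 49N80, 93E20, 60H10.

\section{Introduction}

Let $W$ and $W^0$ be independent finite-dimensional Brownian motions on $[0,T]$, called the individual and the common noise. Write $\EE^1$ for the conditional expectation given $W^0$. We study the state equation in $\RR^n$
\begin{equation}\label{state}
\begin{cases}
dX(t)=b\big(t,X(t),\EE^1X(t),u(t)\big)dt+\si(t)dW(t)+\si^0(t)dW^0(t),\\
X(0)=x_0,
\end{cases}
\end{equation}
with the cost functional
\begin{equation}\label{cost}
J(u)=\EE\Big\{\int_0^Tf\big(t,X(t),\EE^1X(t),u(t)\big)dt+g\big(X(T),\EE^1X(T)\big)\Big\}.
\end{equation}
The coefficients $b,\si,\si^0,f,g$ are random: they may depend on both noises in any measurable, non-anticipating way. The set $\cU$ of controls consists of the processes adapted to $(W,W^0)$ with values in a compact metric space $U$.

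\medskip
{\bf Problem (CMF)}: {\em Determine $V=\inf_{u\in\cU}J(u)$.}
\medskip

This problem is a model for a large finite population. Let $W^1,\dots,W^N$ be independent copies of $W$, independent of $W^0$. A superscript $i$ on a coefficient means that it is evaluated at $(W^i,W^0)$. With $\bar X=N^{-1}\sum_iX^i$, put
\begin{gather}
dX^i=b^i(t,X^i,\bar X,u^i)dt+\si^idW^i+\si^{0,i}dW^0,\qquad X^i(0)=x_0,\label{Nstate}\\
J_N(\bu)=\frac1N\sum_{i=1}^N\EE\Big\{\int_0^Tf^i(t,X^i,\bar X,u^i)dt+g^i\big(X^i(T),\bar X(T)\big)\Big\}.
\end{gather}
The control $\bu=(u^1,\dots,u^N)$ is chosen by a planner who observes all $N+1$ noises.

\medskip
{\bf Problem (N)}: {\em Determine $V_N=\inf_{\bu}J_N(\bu)$.}
\medskip

We ask how large $N$ must be for the first problem to describe the second.

Random coefficients have mostly been studied in the linear quadratic case. Yong \cite{Yong} solved that case for deterministic coefficients. Pham \cite{Pham}, Mei, Wei and Yong \cite{MWY}, and Hounkpe, Firoozi and Gao \cite{HFG} allowed coefficients adapted to the conditioning filtration. Xiong and Xu \cite{XX} treated coefficients adapted to the individual noise, without common noise. Their method freezes the mean path and relaxes the resulting constraint by an extended Lagrange multiplier. Wei and Yong \cite{WY} have since developed an operator Riccati framework. At the end of \cite{XX}, it is proposed to use the multiplier method for conditional problems whose coefficients are not adapted to the conditioning filtration. That proposal is our starting point, although our costs are not quadratic.

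For the convergence of $V_N$ to $V$ without convexity, general limit theorems are due to Lacker \cite{Lacker} and to Djete, Possama\"i and Tan \cite{DPT}. For Markovian models the known rates are algebraic. See \cite{BCC} for interaction through finitely many moments and \cite{CDJS,DDJ} for interaction through the law. The closest results to ours are those of Cecchin, Daudin, Jackson and Martini \cite{CDJM}, who allow common noise and degenerate individual noise, and of Munoz \cite{Munoz}, who finds the optimal rate for Wasserstein-Lipschitz costs and also covers additive common noise. Rates for problems depending on the law of the whole path are studied in \cite{PD}. There the interaction is infinite-dimensional. In \eqref{state} it is a vector in $\RR^n$, and for each fixed control $u\in\cU$ the particle approximation has error $O(N^{-1/2})$. One would therefore expect an algebraic rate for the values as well.

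Our main result is that there is none. We construct one problem, with $n=2$, linear dynamics and nonconvex Lipschitz costs, such that
\[
V-V_N\ge c(\log N)^{-4}(\log\log N)^{-2}\qquad\text{for all }N\ge3.
\]
We also prove that $|V-V_N|\le K(\log\log N/\log N)^{1/2}$ for all bounded Lipschitz data in \eqref{state}--\eqref{cost}. For such data the rate is algebraic under the measurability assumption of \cite{XX}, and also under that of \cite{Pham}. Thus the slow convergence needs both sources of randomness.

The example works as follows. Each agent has a random label and a random number. The planner interpolates the $N$ pairs by one polynomial over a finite field. Each agent then follows this polynomial, one variable at a time, from its own label to a point drawn by the common noise. After $O(\log N)$ rounds nearly all agents hold the same number. In the continuum, each label is shared by agents with different numbers, and no control can merge them with high probability. This device comes from the sum-check protocol of Lund, Fortnow, Karloff and Nisan \cite{LFKN}. The gap is a form of overfitting, related to the failure of uniform convergence in stochastic optimization \cite{Feldman}. The upper bound combines the decomposition of \cite{XX}, sampled scenario trees \cite{KMN,Shapiro}, and a uniform law of large numbers for centrally controlled agents.

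Section \ref{s2} states the results. Section \ref{s3} constructs the multiplier, and Section \ref{s4} proves the law of large numbers. The upper bounds are proved in Section \ref{s5}. Section \ref{s6} contains the example and can be read on its own. Section \ref{s7} concludes.

\section{Main results}\label{s2}

We work on the product of the canonical spaces of $W$ and $W^0$, with points $(\om,\om^0)$ and natural filtration $\{\cF_t\}$. Thus $\EE^1$ is integration in $\om$, and we write $\EE^0$ for integration in $\om^0$. A process is called {\em adapted} if it is jointly Borel and its value at $t$ depends only on the paths up to $t$. Stochastic integrals are taken in such versions. Let $\rho$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Our assumptions are the following.

\begin{itemize}
\item[{\bf (H1)}] The functions $b(t,x,m,u)$, $f(t,x,m,u)$ and $g(x,m)$ are jointly Borel in their arguments and $(\om,\om^0)$, bounded by $L$, and $L$-Lipschitz in $(x,m)$. Moreover, $b$ and $f$ are adapted, and continuous in $u$.
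\item[{\bf (H2)}] The processes $\si$ and $\si^0$ are adapted and bounded by $L$ in the Hilbert--Schmidt norm.
\end{itemize}

Picard iteration gives unique solutions of \eqref{state} and \eqref{Nstate}. The letter $K$ denotes constants depending only on $n$, $L$ and $T$. For $u\in\cU$, let $u^{\otimes N}$ be the decentralized control $u^i=u(W^i,W^0)$. We begin with the standard half of the comparison.

\begin{theorem}\label{easy}
Under (H1) and (H2), $|J_N(u^{\otimes N})-J(u)|\le KN^{-1/2}$ for all $u\in\cU$. In particular, $V_N\le V+KN^{-1/2}$.
\end{theorem}

Since the coefficients are random, they can absorb the noise terms. Let
\[
\xi(t)=x_0+\int_0^t\si\,dW+\int_0^t\si^0dW^0.
\]
The {\em reduced model} has zero initial state and zero volatilities. Its other coefficients are obtained from $b,f,g$ by substituting $(x+\xi(t),m+\EE^1\xi(t))$ for $(x,m)$. It satisfies (H1).

\begin{lemma}\label{reduce}
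Under (H1) and (H2), passing to the reduced model leaves $J$ unchanged and changes each $J_N(\bu)$ by at most $KN^{-1/2}$.
\end{lemma}

In the reduced model all states and means have paths in
\[
\cA=\{\al:[0,T]\to\RR^n:\ \al(0)=0,\ \al\text{ is $L$-Lipschitz}\}.
\]
Fix $(\om,\om^0)$, a control path $u$, a path $\al\in\cA$ and a bounded Borel path $\la$ in $\RR^n$. Let $X^{u,\al}$ solve $\dot X=b(t,X,\al,u)$, $X(0)=0$, and define the Lagrangian
\begin{equation}\label{lag}
\cL(u;\al,\la)=\int_0^Tf(t,X^{u,\al},\al,u)dt+g\big(X^{u,\al}(T),\al(T)\big)+\int\langle\la,X^{u,\al}-\al\rangle d\rho.
\end{equation}
Its integrals in $dt$ form the {\em running part}, and the terms at $T$ form the {\em terminal part}. Let $\bA$ be the set of $W^0$-adapted processes with paths in $\cA$. For $\al\in\bA$ and a bounded $W^0$-adapted process $\la$, put $\theta=(\al,\la)$ and
\[
G(\theta)=\inf_{u\in\cU}\EE\cL(u;\theta).
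\]
This is the value of a control problem without mean-field terms.

\begin{lemma}\label{mult}
In the reduced model there is $K_0=K_0(L,T)$ with the following property. For each $\al\in\bA$ there is a $W^0$-adapted process $\la$ with $|\la|\le K_0$ and $G(\al,\la)\ge V$.
\end{lemma}

We call $\theta=(\al,\la)$ {\em admissible} if $\al\in\bA$ and $\la$ is $W^0$-adapted with $|\la|\le K_0$. For an integer $k\ge2$, let $h=T/k$ and $t_j=jh$. A {\em previewing control} is a jointly Borel process with finitely many values in $U$ such that $u(t)$ is $\cF_{t_{j+1}}$-measurable for $t\in[t_j,t_{j+1})$.

\begin{lemma}\label{preview}
In the reduced model, $\EE\cL(u;\theta)\ge G(\theta)-Kk^{-1/2}$ for every admissible $\theta$ and every previewing control $u$.
\end{lemma}

These lemmas lead to the following upper bounds.

\begin{theorem}\label{upper}
Let (H1) and (H2) hold, and let $N\ge3$.
\begin{itemize}
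\item[i)] If $\si^0=0$ and $b,\si,f,g$ do not depend on $\om^0$, then $|V-V_N|\le KN^{-1/2}$.
\item[ii)] If $b,\si,\si^0,f,g$ do not depend on $\om$, then $|V-V_N|\le KN^{-1/(9n+6)}$.
\item[iii)] In all cases, $|V-V_N|\le K(\log\log N/\log N)^{1/2}$.
\end{itemize}
\end{theorem}

The order in i) is attained by $X=W$, $f=0$ and $g=-\min(|m|,1)$. We have not optimized the exponent in ii). The main theorem shows that the logarithm in iii) cannot be replaced by a power.

\begin{theorem}\label{lower}
Let $n=T=2$ and $U=[-1,1]$. There are adapted scalar processes $A,B$ bounded by $1$, and random functions $f(t,x)$ and $g_0(x)$ that are uniformly bounded and uniformly Lipschitz in $x$, such that the problem
\begin{gather}
\dot X_1=A(t)X_2,\qquad \dot X_2=B(t)u,\qquad X(0)=0,\label{ex1}\\
J(u)=\EE\Big\{\int_0^Tf(t,X(t))dt+g_0(X(T))+|X_2(T)-\EE^1X_2(T)|^2\Big\}\label{ex2}
\end{gather}
satisfies, for some $c>0$ and all $N\ge3$,
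\begin{equation}\label{gap}
V-V_N\ge\frac{c}{(\log N)^4(\log\log N)^2}.
\end{equation}
There is another choice of $f$ and $g_0$, infinitely differentiable in $x$ with each derivative uniformly bounded, for which
\begin{equation}\label{gapsmooth}
V-V_N\ge c\exp\big(-K(\log\log N)^2\big),\qquad N\ge3.
\end{equation}
\end{theorem}

The states in \eqref{ex1} stay in $[-1,1]^2$. After a smooth cutoff outside this square, in both $x$ and $m$, the two examples satisfy (H1) and (H2).

\begin{remark}\rm
By Theorem \ref{easy}, for large $N$ the bounds \eqref{gap} and \eqref{gapsmooth} also hold for $J_N(u^{\otimes N})-V_N$, uniformly in $u\in\cU$ and with $c/2$ in place of $c$. In the first example, for small $\ep$, no control designed for the mean-field problem is $\ep$-optimal for a population of size $\lfloor\exp(\ep^{-1/5})\rfloor$.
\end{remark}

\begin{remark}\rm
Nondegenerate individual noise does not restore an algebraic rate. Take $W$ two-dimensional and $\si=I$, and evaluate the coefficients of the example at $x-W(t)$. The reduced model is the original example, so Lemma \ref{reduce} shows that the gap changes by $O(N^{-1/2})$.
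\end{remark}

\section{The extended Lagrange multiplier}\label{s3}

This section proves Theorem \ref{easy} and Lemmas \ref{reduce}--\ref{preview}. The convexity used below comes from mixing controls, an idea that appears for constrained problems in Pfeiffer \cite{Pfeiffer}.

\medskip
{\em Proof of Lemma \ref{reduce}}: The process $X-\xi$ solves the reduced mean-field equation, so $J$ is unchanged. The processes $X^i-\xi^i$ solve the reduced $N$-agent equation with the mean shifted by $d=N^{-1}\sum_i\xi^i-\EE^1\xi$. By Gronwall's inequality, removing the shift changes the realized cost by at most $K\int|d|\,d\rho$. Given $W^0$, the $\xi^i$ are independent and identically distributed. Hence $\EE|d(t)|\le KN^{-1/2}$. \qed

\medskip
From here to the end of Section \ref{s5} we work in the reduced model.

\medskip
{\em Proof of Theorem \ref{easy}}: Let $X$ be the mean-field state under $u$, and let $\hat X^i=X(W^i,W^0)$. These processes solve the $N$-agent equation under $u^{\otimes N}$ with the mean shifted by $d=\EE^1X-N^{-1}\sum_i\hat X^i$. They are bounded and conditionally independent, so the preceding argument applies. \qed

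\medskip
{\em Proof of Lemma \ref{mult}}: Let $\mathbb L^1$ be the space of $W^0$-adapted $\RR^n$-valued processes with finite norm $\|y\|=\EE^0\int|y|\,d\rho$. Its dual consists of the essentially bounded $W^0$-adapted processes. For $u\in\cU$ put
\[
c(u)=\EE\cL(u;\al,0),\qquad y(u)=\EE^1X^{u,\al}-\al.
\]
Let $X$ be the mean-field state under $u$, and let $m=\EE^1X$. Then $|X(t)-X^{u,\al}(t)|\le K\int_0^t|m-\al|ds$, and therefore
\[
|m(t)-\al(t)|\le|y(u)(t)|+K\int_0^t|m-\al|ds.
\]
Gronwall's inequality gives $\int|m-\al|d\rho\le K\int|y(u)|d\rho$. The constants here depend only on $L$ and $T$. Thus, for some $K_0>0$,
\begin{equation}\label{pen}
V\le J(u)\le c(u)+K_0\|y(u)\|.
\end{equation}

Let $\mathcal C$ be the closure of $\{(c(u),y(u)):u\in\cU\}$ in $\RR\times\mathbb L^1$. We show that it is convex. Changing a control on $[0,\delta]$ changes $(c,y)$ by $O(\delta)$. So it suffices to treat two controls $u,u'$ that agree on $[0,\delta]$. Let $E_p$ be the event that the fractional part of $p$ times the first coordinate of $W(\delta)$ is below $1/2$. The control $u_p$, equal to $u$ on $E_p$ and to $u'$ elsewhere, belongs to $\cU$. Since $W(\delta)$ has a density, the Riemann--Lebesgue lemma gives $\EE^1[1_{E_p}Z]\to\frac12\EE^1Z$ for each bounded $Z$. By bounded convergence, $(c(u_p),y(u_p))$ tends to the midpoint of $(c(u),y(u))$ and $(c(u'),y(u'))$. Hence $\mathcal C$ is convex.

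By \eqref{pen}, $\mathcal C$ is disjoint from the open convex set $\mathcal O=\{(c,y):c+K_0\|y\|<V\}$. The Hahn--Banach theorem provides $(\kappa,\la)\ne0$ with
\[
\inf_{\mathcal C}\Big(\kappa c+\EE^0\!\int\langle\la,y\rangle d\rho\Big)\ge\sup_{\mathcal O}\Big(\kappa c+\EE^0\!\int\langle\la,y\rangle d\rho\Big).
\]
The supremum is finite only if $\|\la\|_\infty\le K_0\kappa$. So $\kappa>0$, and we may take $\kappa=1$. The two sides are then $G(\al,\la)$ and $V$. \qed

\medskip
{\em Proof of Lemma \ref{preview}}: Let $U_0$ be the finite range of $u$. For $v\in U_0$, define $\pi_v(t)=\PP(u(t)=v\mid\cF_t)$ by integrating out the increments of both noises after $t$. This process is adapted. Let $\tilde X$ and $\cL(\pi;\theta)$ be the state and the Lagrangian obtained by averaging $b$ and $f$ over $v$ with weights $\pi_v(t)$. Then $\tilde X$ is adapted. For any $U_0$-valued path $w$, set
\[
R^w(t)=\int_0^t\sum_{v\in U_0}\big(1_{\{w(s)=v\}}-\pi_v(s)\big)\,(b,f)\big(s,\tilde X(s),\al(s),v\big)ds.
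\]
By Gronwall's inequality,
\begin{equation}\label{relax}
|\cL(w;\theta)-\cL(\pi;\theta)|\le K\sup_t|R^w(t)|.
\end{equation}
For $w=u$, the integrand at time $s$ has zero conditional mean given $\cF_s$. Thus $R^u(t_{j+1})-R^u(t_j)$ is $\cF_{t_{j+1}}$-measurable, centered given $\cF_{t_j}$, and bounded by $Kh$. Doob's inequality yields $\EE\sup_t|R^u(t)|\le K\sqrt h$.

It remains to show that $\EE\cL(\pi;\theta)\ge G(\theta)$. This is the usual chattering argument \cite{ENJ}. Divide $[0,T]$ into $p$ equal intervals. Let $w_p$ be constant on the first. On each later interval, let it take the value $v$ for a time equal to the integral of $\pi_v$ over the preceding interval. Then $w_p\in\cU$, and $1_{\{w_p=v\}}\to\pi_v$ weakly in $L^2(0,T)$ for each $(\om,\om^0)$. The uniformly Lipschitz paths $R^{w_p}$ therefore tend to zero uniformly. Now apply \eqref{relax} and bounded convergence. \qed

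\section{A uniform law of large numbers under central control}\label{s4}

The multiplier that we shall use depends on the whole sample of individual noises. We therefore need an estimate that is uniform over a family of control problems. There is no common noise in this section.

Fix times $0=s_0<\dots<s_M=T$ and a finite set of actions. A {\em reward} is a bounded Borel function $F(\om,v)$ of the path $\om$ and the action sequence $v=(v_0,\dots,v_{M-1})$. Let $\cE F$ be the maximum of $\EE F(W,v)$ over strategies in which $v_j$ depends on $W$ up to $s_j$. Suppose that $N$ agents use actions $v^i_j$ depending on all of $W^1,\dots,W^N$ up to $s_j$, and write
\[
P_NF=\frac1N\sum_{i=1}^NF(W^i,v^i).
\]

\begin{lemma}\label{lln}
Let $\cH$ be a countable family of rewards of diameter at most $1$ in the supremum norm, and let $D\ge1$. Suppose that for each $\ep\in(0,1]$ the family contains an $\ep$-net with at most $e^{D/\ep}$ elements. Then every random element $\hat F$ of $\cH$ satisfies
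\[
\EE\big[P_N\hat F-\cE\hat F\big]\le C\sqrt{D/N},
\]
where $C$ is an absolute constant.
\end{lemma}

Here $\cE\hat F$ means the function $F\mapsto\cE F$ evaluated at $\hat F$. The proof uses Dudley's chaining \cite{Dudley}; see \cite{RST} for sequential versions. Part of the variance is absorbed by the agents' own suboptimality, as in offset bounds for regression \cite{LRS}.

\begin{proof}
For a reward $F$, define backward in $j$
\[
S_M=F,\qquad Q_j=\EE\big[S_{j+1}\mid W(s),\,s\le s_j\big],\qquad S_j=\max_{v_j}Q_j.
\]
The conditional expectation is taken with $v_0,\dots,v_j$ fixed. Then $S_0=\cE F$. Write $S^i_j,Q^i_j$ for the values along agent $i$, and put
\[
m(F)=\frac1N\sum_{i,j}(S^i_{j+1}-Q^i_j),\qquad r(F)=\frac1N\sum_{i,j}(S^i_j-Q^i_j).
\]
We have $\EE m(F)=0$, $r(F)\ge0$ and $P_NF-\cE F=m(F)-r(F)$.

Let $\|F-F'\|_\infty\le\tau$ and $0<\eta\le1/(2\tau)$. Denote differences between the quantities for $F$ and $F'$ by $\Delta$. All $\Delta S^i_j$ and $\Delta Q^i_j$ are bounded by $\tau$. Given all noises up to $s_j$, the variables $\Delta S^i_{j+1}$, $i\le N$, are independent with means $\Delta Q^i_j$. Hence
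\begin{equation}\label{prod}
\EE\prod_{i,j}\frac{1+\eta\Delta S^i_{j+1}}{1+\eta\Delta Q^i_j}=1.
\end{equation}
Write $\log(1+y)=y-\psi(y)$. For $|y|\le1/2$ we have $0\le\psi(y)\le y^2$ and $|\psi'(y)|\le2|y|$. Rearranging the sum, we get for each $i$
\[
\sum_j\big[\psi(\eta\Delta S^i_{j+1})-\psi(\eta\Delta Q^i_j)\big]\le\eta^2\tau^2+2\eta^2\tau\sum_j|\Delta S^i_j-\Delta Q^i_j|.
\]
The average over $i$ of the last sum is at most $r(F)+r(F')$. So \eqref{prod} implies
\[
\EE\exp\Big(N\big[\eta\Delta m-\eta^2\tau^2-2\eta^2\tau(r(F)+r(F'))\big]\Big)\le1.
\]
Now let $(F,F')$ be a random pair taken from a fixed list of at most $e^H$ such pairs. Summing over the list and using Jensen's inequality gives
\begin{equation}\label{link}
\EE\Delta m\le\frac H{N\eta}+\eta\tau^2+2\eta\tau\,\EE\big[r(F)+r(F')\big].
\end{equation}

Fix $F_0\in\cH$. For $l\ge1$, let $F_l$ be a point nearest to $\hat F$ in the $2^{-l}$-net. Put
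\[
\tau_l=3\cdot2^{-l},\qquad H_l=D2^{l+1},\qquad \gamma_l=\sqrt{H_l/N}.
\]
Then $\|F_l-F_{l-1}\|_\infty\le\tau_l$, and the pair $(F_l,F_{l-1})$ takes at most $e^{H_l}$ values. Let $l_*\ge0$ be the largest integer with $\sum_{l=1}^{l_*}\gamma_l\le1/8$. Set
\[
m_l=\EE m(F_l),\qquad r_l=\EE r(F_l),\qquad \mu=\max_{0\le l\le l_*}m_l\ge m_0=0.
\]
Let $\Gamma=\EE[P_N\hat F-\cE\hat F]$; we may assume $\Gamma\ge0$. Since $|m_l-r_l-\Gamma|\le\tau_l$, we have $r_l\le\mu+\tau_l$ for $l\le l_*$. Taking $\eta=\gamma_l/\tau_l$ in \eqref{link} gives
\[
m_l-m_{l-1}\le8\tau_l\gamma_l+4\gamma_l\mu,\qquad1\le l\le l_*.
\]
Summation yields $\mu\le8\sum_{l\ge1}\tau_l\gamma_l+\mu/2$, so $\mu\le C\sqrt{D/N}$. The maximality of $l_*$ gives $\tau_{l_*}\le C\min(1,D/N)$. Since $\Gamma\le\mu+\tau_{l_*}$, the lemma follows.
\end{proof}

\section{Upper bounds for the gap}\label{s5}

We now prove Theorem \ref{upper}. In view of Theorem \ref{easy}, we only have to bound $V-J_N(\bu)$ from above.

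Fix $N$ and $k$. Any $\bu$ is a limit in $dt\otimes\PP$-measure of adapted step controls with finitely many values, and their costs converge by (H1). We may thus assume that each $u^i$ takes values in a finite set $U_0$ and is constant on the intervals of a grid $\{s_l\}$ containing $\{t_j\}$. We call controls with these two properties {\em grid controls}. No constant below depends on $U_0$ or on the grid. Optimization over grid controls is a finite backward induction, so its values and suitably chosen minimizers are Borel in all parameters.

Choose a sequence $\{\al^p\}$ dense in $\bA$ for the distance $\EE^0\|\al-\al'\|_\infty$. Let $\theta^p=(\al^p,\la^p)$ be given by Lemma \ref{mult}. For fixed $\om^1,\dots,\om^N$, the empirical mean $\bar X$, as a function of $(t,\om^0)$, belongs to $\bA$. Given $\delta>0$, let $\hat p$ be the first index with $\EE^0\|\bar X-\al^p\|_\infty\le\delta$. Then $\hat p$ is a function of $W^1,\dots,W^N$ only.

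If we put $\al=\bar X$ in \eqref{lag} and average over the agents, the multiplier term vanishes and the realized cost remains. Since $\cL$ is $K$-Lipschitz in $\al$, we obtain
\begin{equation}\label{start}
G(\theta^{\hat p})\ge V,\qquad \EE\Big[\frac1N\sum_i\cL^i(u^i;\theta^{\hat p})\Big]\le J_N(\bu)+K\delta.
\end{equation}

We also need an entropy bound. Let $I\la(t)=\int_{[t,T]}\la\,d\rho$. The multiplier term in \eqref{lag} equals $\int_0^T\langle I\la,\dot X^{u,\al}-\dot\al\rangle dt$. Hence, for $|\la|,|\la'|\le K_0$,
\begin{equation}\label{entropy}
|\cL(u;\al,\la)-\cL(u;\al',\la')|\le K\big(\|\al-\al'\|_\infty+\|I\la-I\la'\|_\infty\big).
\end{equation}
The paths $(\al,I\la)$ are uniformly bounded and uniformly Lipschitz. Rounding them on a grid of mesh $\ep$ shows that they can be covered by $e^{K/\ep}$ balls of radius $\ep\le1$.

\medskip
{\em Proof of Theorem \ref{upper} i)}: By conditioning on $W^0$, neither value changes if controls are not allowed to use it. We may therefore delete $W^0$, so that each $\theta^p$ is deterministic. By \eqref{entropy}, the rewards $-\cL(\cdot\,;\theta^p)$, divided by a constant, satisfy the assumptions of Lemma \ref{lln} with $D=K$. Restricting to grid controls can only increase $G$. Thus
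\[
\EE G(\theta^{\hat p})\le\EE\Big[\frac1N\sum_i\cL^i(u^i;\theta^{\hat p})\Big]+KN^{-1/2}.
\]
Combine this with \eqref{start} and let $\delta\to0$. \qed

\medskip
{\em Proof of Theorem \ref{upper} ii)}: The reduced coefficients depend on $\om$ only through $\zeta(t)=\int_0^t\si\,dW$, where $\si$ is the original volatility, and they are Lipschitz in $\zeta(t)$. Put $\zeta_j=\zeta(t_j)$. Given $W^0$, the increment $\zeta_{j+1}-\zeta_j$ is independent of $W$ up to $t_j$.

Replace $\zeta(t)$ by $\zeta_{j+1}$ on $[t_j,t_{j+1})$, in both the dynamics and the cost, and call the resulting Lagrangian $\cL_h$. By Gronwall's inequality, $|\cL_h-\cL|$ is bounded, uniformly in $u$ and $\theta$, by a random variable with mean at most $Kk^{-1/2}$.

Fix $p$. Let $\bar Q^p_k(x,z)$ be the terminal part of the Lagrangian for $\theta^p$, with $X(T)=x$ and $\zeta(T)=z$. For $j<k$, start from $X(t_j)=x$ and set $\zeta\equiv z$ on $[t_j,t_{j+1})$. With $\om^0$ fixed, let $Q^p_j(x,z)$ be the minimum, over grid controls on this interval, of the running part plus $\bar Q^p_{j+1}(X(t_{j+1}),z)$. Set
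\[
\Phi^p_j(x,z)=\EE^1Q^p_j(x,z+\zeta_{j+1}-\zeta_j),
\]
and obtain $\bar Q^p_j$ from $\Phi^p_j$ by integrating out the increments of $W^0$ after $t_j$. These functions do not depend on $\om$. They are bounded by $K$ for $|x|\le LT$. They are also $K$-Lipschitz, because one backward step increases a Lipschitz constant $\ell$ to at most $(1+Kh)\ell+Kh$.

The minimizers define a previewing control with $\EE\cL_h=\bar Q^p_0(0,0)$. By Lemma \ref{preview},
\begin{equation}\label{root}
\bar Q^p_0(0,0)\ge V-Kk^{-1/2}.
\end{equation}
Let $Y^{i,p}_j$ be the state at $t_j$ for the modified dynamics of agent $i$, with control $u^i$ and frozen mean $\al^p$. The definition of $Q^p_j$ gives, pathwise,
\begin{equation}\label{tele}
\cL^i_h(u^i;\theta^p)\ge\bar Q^p_0(0,0)+\sum_{j<k}\big[Q^p_j(Y^{i,p}_j,\zeta^i_{j+1})-\bar Q^p_j(Y^{i,p}_j,\zeta^i_j)\big].
\end{equation}
Take $p=\hat p$. At an expected cost of at most $Kk\delta$, we may replace $Y^{i,\hat p}_j$ by the state $Y^i_j$ obtained with frozen mean $\bar X$. This state depends only on the noises up to $t_j$. Conditioning on all individual noises and on $W^0$ up to $t_j$ shows that $(\Phi^{\hat p}_j-\bar Q^{\hat p}_j)(Y^i_j,\zeta^i_j)$ has mean zero.

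The rest of the $j$th term in \eqref{tele}, averaged over $i$, is $\int Q^{\hat p}_j\,d(\mu-\bar\mu)$. Here $\mu$ is the empirical measure of the points $(Y^i_j,\zeta^i_{j+1})$, and $\bar\mu$ is its conditional mean given $W^0$ and the individual noises up to $t_j$. Under this conditioning the points are independent.

Partition $\{|x|\le LT,\ |z|\le\ep^{-1/2}\}$ into at most $K\ep^{-3n}$ cells of diameter at most $\ep$. The expected mass outside this set is at most $K\ep$. For each cell $E$ we have $\EE|\mu(E)-\bar\mu(E)|^2\le\EE\mu(E)/N$. The Cauchy--Schwarz inequality then gives
\[
\EE\Big|\int Q^{\hat p}_j\,d(\mu-\bar\mu)\Big|\le K\big(\ep+\ep^{-3n/2}N^{-1/2}\big).
\]
Choose $\ep=N^{-1/(3n+2)}$. From \eqref{start}, \eqref{root} and \eqref{tele}, with $\delta\to0$, we get $V-J_N(\bu)\le K(k^{-1/2}+k\ep)$. The choice $k=\lceil\ep^{-2/3}\rceil$ proves ii). \qed

\medskip
In the general case neither argument applies directly. The multiplier depends on $\om^0$, and the value functions depend on $\om$. We therefore replace the common noise by finitely many sampled scenarios.

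Let $\beta=k^4$. Attach an independent Brownian segment of duration $h$ to each word in $\{1,\dots,\beta\}^j$, $1\le j\le k$. This collection is the random tree $\cT$, taken independent of all other noises, and $\EE^\cT$ denotes integration over it. For a word $\nu$, let $\om^0_\nu$ be the concatenation of the segments attached to its prefixes. Words of length $k$ are called leaves. For each leaf, $\om^0_\nu$ has the law of $W^0$.

For fixed $\cT$, a {\em tree control} is a family of $W$-adapted grid controls $u^\nu$, indexed by the leaves. On $[t_j,t_{j+1})$, the control $u^\nu$ may depend on $\nu$ only through its first $j+1$ letters. Define
\[
G^\cT(\theta)=\min_{(u^\nu)}\ \beta^{-k}\sum_{\nu\text{ leaf}}\EE^1\cL(u^\nu;\theta)(\cdot,\om^0_\nu).
\]

\begin{lemma}\label{tree}
For every admissible $\theta$, $G(\theta)\le\EE^\cT G^\cT(\theta)+Kk^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\bar Q_k(x)$ be the terminal part of $\cL$. For $j<k$, fix $\om^0$ and start from $X(t_j)=x$. Let $Q_j(x)$ be the least conditional expectation, given $W$ up to $t_j$, of the running part on $[t_j,t_{j+1}]$ plus $\bar Q_{j+1}(X(t_{j+1}))$. The minimum is over $W$-adapted grid controls. Obtain $\bar Q_j(x)$ by integrating out the increments of $W^0$ after $t_j$.

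Thus $Q_j$ depends on $\om$ up to $t_j$ and on $\om^0$ up to $t_{j+1}$. As before, these functions are $K$-Lipschitz in $x$ and bounded by $K$ for $|x|\le LT$. The minimizers form a previewing control with expected Lagrangian $\bar Q_0(0)$. Lemma \ref{preview} gives $\bar Q_0(0)\ge G(\theta)-Kk^{-1/2}$.

For a tree control, let $X^\nu$ be the state along the leaf $\nu$. The definition of $Q_j$ yields
\[
\EE^1\cL(u^\nu;\theta)(\cdot,\om^0_\nu)\ge\bar Q_0(0)+\sum_{j<k}\EE^1(Q_j-\bar Q_j)\big(X^\nu(t_j);\cdot,\om^0_\nu\big).
\]
The state $X^\nu(t_j)$ depends only on the first $j$ letters of $\nu$. Averaging over the leaves, we find
\[
G^\cT(\theta)\ge\bar Q_0(0)-\sum_{j<k}\beta^{-j}\sum_{|\nu|=j}\EE^1\Delta_\nu,
\]
where, for a word $\nu$ of length $j$,
\[
\Delta_\nu=\sup_{|x|\le LT}\Big|\frac1\beta\sum_{l=1}^\beta Q_j(x;\om,\om^0_{\nu l})-\bar Q_j(x;\om,\om^0_\nu)\Big|.
\]
Given $\om$ and $\om^0_\nu$, the $\beta$ summands are independent with mean $\bar Q_j$. Hoeffding's inequality on a $1/\beta$-net of the ball gives $\EE^\cT\Delta_\nu\le K(\log\beta/\beta)^{1/2}$. Finally, $k(\log\beta/\beta)^{1/2}\le Kk^{-1/2}$.
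\end{proof}

{\em Proof of Theorem \ref{upper} iii)}: Fix $\cT$. We regard a tree control as a strategy in the sense of Section \ref{s4}. An action assigns an element of $U_0$ to each leaf. On $[t_j,t_{j+1})$, the leaf $\nu$ uses the element assigned to $(\nu_1,\dots,\nu_{j+1},1,\dots,1)$. Consider the rewards
\[
F^p=-\beta^{-k}\sum_{\nu\text{ leaf}}\cL(u^\nu;\theta^p)(\om,\om^0_\nu),\qquad\text{so that}\quad\cE F^p=-G^\cT(\theta^p).
\]
They depend on $p$ only through the $\beta^k$ pairs of paths $\theta^p(\om^0_\nu)$. By \eqref{entropy}, after division by a constant they satisfy the assumptions of Lemma \ref{lln} with $D=K\beta^k$.

Let agent $i$ use the control $u^i(\om^1,\dots,\om^N,\om^0_\nu)$ along the leaf $\nu$. Since $u^i$ is adapted, these are centralized strategies of the required kind. Lemma \ref{lln} gives
\[
\EE G^\cT(\theta^{\hat p})\le-\EE P_NF^{\hat p}+K\beta^{k/2}N^{-1/2},
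\]
where the expectations are over the individual noises.

Now integrate over $\cT$. The index $\hat p$ does not depend on $\cT$. So the left side becomes at least $V-Kk^{-1/2}$, by Lemma \ref{tree} and \eqref{start}. Each leaf carries a Brownian path independent of the individual noises. So $-\EE P_NF^{\hat p}$ becomes the expected average Lagrangian in \eqref{start}. Letting $\delta\to0$, we obtain
\[
V-V_N\le K\big(k^{-1/2}+k^{2k}N^{-1/2}\big).
\]
For large $N$ take $k=\lfloor\log N/(8\log\log N)\rfloor$, so that $k^{2k}\le N^{1/4}$. The remaining values of $N$ are covered by the boundedness of the costs. \qed

\section{A double integrator with a logarithmic gap}\label{s6}

This section proves Theorem \ref{lower}. We build a model for each integer $k\ge2$, and then let the common noise choose $k$.

By Bertrand's postulate there is a prime $q$ with $2(k+1)\le q\le4(k+1)$. Put
\[
\tau=\frac1{3k+1},\qquad a=\frac\tau q\ge\frac1{12(k+1)^2}.
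\]
Let the {\em label} $e\in\{0,1\}^k$ and the {\em number} $y_0\in\{0,\dots,q-1\}$ be independent, uniformly distributed Borel functions of $W(1)$.

On $[0,1]$ set $A=B=f=0$. Divide $(1,2]$ into $3k+1$ slots of length $\tau$. On each slot the three coefficients vanish unless stated otherwise. For $j=1,\dots,k$, round $j$ consists of three slots.
\begin{itemize}
\item In slot $3j-2$ the agent steers: $B=1$.
\item In slot $3j-1$ nothing moves. The increment of $W^0$ over this slot determines a uniformly distributed variable $r_j\in\{0,\dots,q-1\}$.
\item In slot $3j$ we set $A=(r_j-e_j)/q$ and $f(t,x)=\dist(x_2,a\ZZ)$.
\end{itemize}
In slot $3k+1$ the agent steers again, with $B=1$. The terminal function is
\[
g_0(x)=\dist\big(x_1-ax_2+a^2y_0,\ qa^2\ZZ\big).
\]
The bounds and Lipschitz constants of these data are uniform in $k$.

Let $az_j$ be the value of $X_2$ at the end of the $j$th steering slot, $1\le j\le k+1$. For $j\le k$, the variable $z_j$ is chosen before $r_j$ is drawn. Since $\tau=qa$, we have $X_1(T)=a^2\sum_{j\le k}z_j(r_j-e_j)$. The realized cost is therefore
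\begin{equation}\label{real}
a^2\big(\Lambda+|z_{k+1}-\mu|^2\big),
\end{equation}
where
\[
\Lambda=q\sum_{j=1}^k\dist(z_j,\ZZ)+\dist\Big(y_0+\sum_{j=1}^kz_j(r_j-e_j)-z_{k+1},\ q\ZZ\Big).
\]
In Problem (CMF), $\mu=\EE^1z_{k+1}$. In Problem (N), $\mu$ is the empirical mean of the $z^i_{k+1}$.

\begin{lemma}\label{sound}
In Problem (CMF), every control satisfies $\EE\big[\Lambda+|z_{k+1}-\mu|\big]\ge1/4$.
\end{lemma}

\begin{proof}
Let $n_j=\lfloor z_j+1/2\rfloor$ and $y_j=y_0+\sum_{l\le j}n_l(r_l-e_l)$. Since $|r_l-e_l|\le q$, we have
\begin{equation}\label{round}
\Lambda+|z_{k+1}-\mu|\ge\dist(y_k-\mu,q\ZZ).
\end{equation}
On an enlarged space, take a path $W'$ such that $W$ and $W'$ are independent and identically distributed given the label $e$. Take the pair $(W,W')$ independent of $W^0$. Use primes for quantities evaluated at $(W',W^0)$, which has the same law as $(W,W^0)$. Then $e'=e$ and $\mu'=\mu$, while $y_0$ and $y_0'$ are independent.

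Modulo $q$, the differences $d_j=y_j-y_j'$ satisfy
\[
d_j=d_{j-1}+(n_j-n_j')(r_j-e_j).
\]
The variable $r_j$ is independent of $(d_{j-1},n_j,n_j',e_j)$. If $d_{j-1}\not\equiv0$, at most one value of $r_j$ gives $d_j\equiv0$, because $q$ is prime. Together with $\PP(d_0\equiv0)=1/q$, this gives
\[
\PP(d_k\equiv0)\le\frac{k+1}q\le\frac12.
\]
When $d_k\not\equiv0$, we have $\dist(y_k-\mu,q\ZZ)+\dist(y_k'-\mu,q\ZZ)\ge1$. The two terms have the same expectation, which is thus at least $1/4$. Now use \eqref{round}.
\end{proof}

\begin{lemma}\label{complete}
In Problem (N) there is a control under which all running costs and the terminal variance vanish, and $\PP\big(g_0^i(X^i(T))\ne0\big)\le N2^{-k}$ for each $i$.
\end{lemma}

\begin{proof}
At time $1$ the planner knows all pairs $(e^i,y_0^i)$. For $e\in\{0,1\}^k$, let $\phi(e)$ be the number of the first agent with label $e$, and let $\phi(e)=0$ if there is no such agent. Over $\ZZ/q\ZZ$, define
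\[
P(w_1,\dots,w_k)=\sum_{e\in\{0,1\}^k}\phi(e)\prod_{j=1}^k\big(e_jw_j+(1-e_j)(1-w_j)\big).
\]
This polynomial is affine in each variable and equals $\phi$ on $\{0,1\}^k$.

For $j\le k$, let $z^i_j\in\{0,\dots,q-1\}$ be the slope of the affine function
\[
w\longmapsto P(r_1,\dots,r_{j-1},w,e^i_{j+1},\dots,e^i_k).
\]
Let $z^i_{k+1}\in\{0,\dots,q-1\}$ represent $P(r_1,\dots,r_k)$, and put $z^i_0=0$. Each $z^i_j$ is known at the start of the $j$th steering slot. It is reached by the constant control $(z^i_j-z^i_{j-1})/q\in[-1,1]$.

The $z^i_j$ are integers, so the running costs vanish. The $z^i_{k+1}$ all coincide, so the variance vanishes. Replacing the coordinates of $e^i$ by those of $r=(r_1,\dots,r_k)$, one at a time, gives
\[
\sum_{j=1}^kz^i_j(r_j-e^i_j)\equiv P(r)-P(e^i)\pmod q.
\]
Hence $g^i_0(X^i(T))=0$ whenever $\phi(e^i)=y^i_0$. This holds unless an earlier agent has the label $e^i$, an event of probability at most $N2^{-k}$.
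\end{proof}

{\em Proof of Theorem \ref{lower}}: Let a Borel function of $W^0(1)$ select $k=2^l$ with probability $1/(l(l+1))$, $l\ge1$, and use the model for this $k$ on $(1,2]$. The resulting coefficients are adapted and do not depend on $N$. The selection is independent of the individual noises and of the later increments of $W^0$. So Lemmas \ref{sound} and \ref{complete} hold conditionally on the selected value.

Given $N\ge3$, fix the least $k=2^l$ whose parameter $a$ satisfies
\begin{equation}\label{choice}
N2^{-k}\le a^4/128.
\end{equation}
Then $k\le K\log N$. Let $E$ be the event that this $k$ is selected, so that $\PP(E)\ge c(\log\log N)^{-2}$.

Let $u\in\cU$. Define $\bu$ after time $1$ to be the control of Lemma \ref{complete} on $E$, and $u^{\otimes N}$ off $E$. Off $E$, the agents are conditionally independent copies of the mean-field state given $W^0$. Their expected empirical variance is $1-1/N$ times the conditional variance, and the other expected costs agree. So the complement of $E$ contributes a nonnegative amount to $J(u)-J_N(\bu)$.

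Now condition on $E$. Since $w^2\ge|w|/4-1/64$, formula \eqref{real} and Lemma \ref{sound} show that the mean-field cost is at least
\[
a^2\Big(\frac1{16}-\frac1{64}\Big)=\frac{3a^2}{64}.
\]
Since $g_0\le qa^2/2$ and $qa\le1$, Lemma \ref{complete} and \eqref{choice} show that the $N$-agent cost is at most $a^2/64$. Thus
\[
J(u)-V_N\ge J(u)-J_N(\bu)\ge\PP(E)\,a^2/32.
\]
Taking the infimum over $u$ proves \eqref{gap}.

For the smooth example, put $\eta=\exp(-(\log k)^2)$ in the $k$th model. In $f$ and $g_0$, replace each expression $\dist(y,p\ZZ)$, where $p=a$ or $p=qa^2$, by $\eta\sin^2(\pi y/p)$. Since $1/p$ grows polynomially in $k$, every derivative in $x$ is bounded uniformly in $k$. The zero sets are unchanged. So, given $E$, the $N$-agent cost is at most $\eta N2^{-k}\le\eta a^4/128$.

On the other hand, $\sin^2(\pi y/p)\ge\dist(y,p\ZZ)^2$ for $p\le1$. By the Cauchy--Schwarz inequality, the realized mean-field cost is at least
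\[
\frac{\eta a^4}2\Lambda^2+a^2|z_{k+1}-\mu|^2\ge\frac{\eta a^4}4\big(\Lambda+|z_{k+1}-\mu|\big)^2.
\]
By Lemma \ref{sound} and Jensen's inequality, its expectation given $E$ is at least $\eta a^4/64$. The argument off $E$ is unchanged. Therefore $V-V_N\ge\PP(E)\,\eta a^4/128$, and $k\le K\log N$ gives \eqref{gapsmooth}. \qed

\section{Conclusion}\label{s7}

Under (H1) and (H2), the mean-field value approximates the value for $N$ agents at an algebraic rate if there is no common noise, or if the coefficients are adapted to it. When the coefficients depend on both noises, the worst-case error lies between constant multiples of $(\log N)^{-4}(\log\log N)^{-2}$ and $(\log\log N/\log N)^{1/2}$. The lower bound already occurs for two-dimensional linear dynamics with a quadratic mean-field term.

The exact exponent of $\log N$ remains open, as does the case $n=1$. Our upper bounds do not cover volatilities that depend on the state, the mean or the control. The example uses a nonconvex individual cost, so it makes no claim about the convex linear quadratic problem.

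\end{document}
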